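# A SHORT PROOF OF THE CONVERGENCE AND STABILITY OF ITERATIVELY REWEIGHTED LEAST SQUARES FOR LOW-RANK MATRIX RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Li (2017) [6] showed that, under the matrix restricted isometry property (M-RIP), the iteratively reweighted least squares algorithm for matrices (IRLS-M) stably recovers an approximately low rank matrix from noisy measurements. They treat the Schatten-$p$ case $0<p\le 1$ and the nuclear norm case by two different block decompositions of the error. We derive both results from one short argument that uses no block decomposition. It has two lemmas, both proved in full, and needs no matrix analysis beyond the singular value decomposition and the min–max principle. The hypotheses also become weaker: for $p=1$, the condition $\delta_{2r}<\sqrt2-1$ is replaced by $\delta_{2r}<1/\sqrt2$. A short proof of the accompanying convergence theorem is included.

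## 1. Introduction.

### 1.1. Low rank matrix recovery.

Let $M\in\mathbb R^{n_1\times n_2}$, $n_1\le n_2$, be observed through $b=\mathcal A(M)+\xi$, where $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear and $\|\xi\|_2\le\eta$. The matrices consistent with the data form the nonempty closed convex set
$$\mathcal C=\{X:\|\mathcal A(X)-b\|_2\le\eta\}.$$
When $M$ is close to a matrix of low rank, it is commonly estimated by minimizing $\|X\|_p^p=\sum_i\sigma_i^p(X)$ over $\mathcal C$, for some $0<p\le1$. The usual assumption on $\mathcal A$ goes back to Recht, Fazel and Parrilo [18].

**Definition 1.1.** For $1\le j\le n_1$, the M-RIP constant $\delta_j$ is the least $\delta\ge0$ such that
$$\big|\,\|\mathcal A(X)\|_2^2-\|X\|_F^2\,\big|\le\delta\|X\|_F^2\qquad\text{whenever }\operatorname{rank}X\le j.$$

### 1.2. Related work on iteratively reweighted least squares.

Daubechies et al. [7] analyzed iteratively reweighted least squares for sparse vectors, and Ba et al. [3] allowed noise. Matrix versions are due to Fornasier, Rauhut and Ward [8] and to Mohan and Fazel [15]. Lai, Xu and Yin [13] studied an unconstrained variant. Other weights and convergence rates, under the constraint $\mathcal A(X)=b$, are treated in [12, 11].

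For the noisy constraint $X\in\mathcal C$, Cai and Li [6] proved subsequential convergence and stability. Their main results, Theorems 3.3 and 3.4 of [6], bound the error when the smoothing parameter has a positive limit. The two theorems have separate proofs. Together these use eight lemmas, and they quote the decomposition of [18], the Schatten-$p$ triangle inequality and a restricted orthogonality estimate.

Another route to such bounds combines a null space inequality with the concave Mirsky inequality; see [16] and [12, Appendix C]. That route moves the work into two quoted theorems. For $p=1$, the sharp passage from the M-RIP to a null space inequality is due to T. Cai and Zhang [5], who represent the tail of the error as an average of sparse vectors; see also [20]. The concave Mirsky inequality was obtained by Yue and So [19] through perturbation theory and by Audenaert [2] through the Thompson–Freede inequalities. Foucart [9] later gave a simpler proof.

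### 1.3. Contribution.

We follow the second route and replace each quoted theorem by a short direct argument.

* The left side of the concave Mirsky inequality satisfies the triangle inequality, so it is enough to consider perturbations of rank one. These move the singular values through nonoverlapping intervals, and the inequality follows by integration (Lemma 3.5).
* The null space inequality follows by pairing the singular values of the error with one test vector and applying the M-RIP on one index set (Lemma 3.6).

Neither argument distinguishes $p=1$ from $p<1$, so a single theorem contains both main results of [6].

Several of the ideas used are known. Splitting a perturbation into rank one steps is a classical device for the spectral shift function; compare [10]. The passage from matrices to singular value vectors is from [16]. In Lemma 3.6, the splitting at a threshold is from [5], estimate (9) is a dual form of the polytope lemma there, and estimate (10) is essentially that of Andersson and Strömberg [1]. The final absorption of the smoothing parameter follows [7], as it does in [6]. Our contribution is the short, self-contained proof that results from combining them.

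### 1.4. Organization.

Section 2 gives the notation, the algorithm and a majorization inequality. Section 3 proves convergence and then stability, and checks that the results of [6] follow. Section 4 concludes.

## 2. The IRLS-M algorithm for noisy measurements.

### 2.1. Notation.

The singular values of $X$ are $\sigma_1(X)\ge\dots\ge\sigma_{n_1}(X)$. We write $\langle X,Y\rangle=\operatorname{Tr}(XY^T)$ and $\|X\|_*=\|X\|_1$. Keeping the first $t$ terms of a singular value decomposition (SVD) of $X$ gives $X_{[t]}$, and we put
$$e_t(X)=\|X-X_{[t]}\|_p^p=\sum_{i>t}\sigma_i^p(X).$$
For a vector $x$ and an index set $S$, the vector $x_S$ equals $x$ on $S$ and vanishes elsewhere. The smoothed objective is $F_\epsilon(X)=\operatorname{Tr}\big((XX^T+\epsilon^2I)^{p/2}\big)$. It satisfies
$$\|X\|_p^p\le F_\epsilon(X)\le\|X\|_p^p+n_1\epsilon^p. \tag{1}$$

We use two textbook consequences of the min–max principle [4, Chapter III].

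**(W1)** Adding a positive semidefinite matrix to a symmetric matrix decreases none of its ordered eigenvalues.

**(W2)** If $\operatorname{rank}(X-Y)\le1$, then $\sigma_{i+1}(X)\le\sigma_i(Y)$ for $1\le i<n_1$.

### 2.2. IRLS-M algorithm.

> **Algorithm 1** (IRLS-M [6]).
>
> **Input:** $\mathcal A$, $b$, $\eta$, a rank $1\le r<n_1$, and parameters $0<p\le1$, $\gamma>0$.
>
> Start from $W^0=I$ and $\epsilon_0=1$. For $k=1,2,\dots$, compute
> $$X^k=\arg\min_{X\in\mathcal C}\langle W^{k-1}X,X\rangle,\qquad \epsilon_k=\min\{\epsilon_{k-1},\gamma\sigma_{r+1}(X^k)\}.$$
> If $\epsilon_k=0$, stop and continue both sequences as constants. Otherwise put
> $$W^k=\big(X^k(X^k)^T+\epsilon_k^2I\big)^{p/2-1}.$$

The sequence $\epsilon_k$ is nonincreasing, and we denote its limit by $\tau\ge0$.

**Definition 2.1.** A matrix $X\in\mathcal C$ is a stationary point of a differentiable function $F$ over $\mathcal C$ if $\langle\nabla F(X),Y-X\rangle\ge0$ for all $Y\in\mathcal C$.

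The next lemma is a case of Klein's trace inequality. Its role in IRLS is well known; see [11].

**Lemma 2.2.** *Let $\epsilon>0$ and $W=(XX^T+\epsilon^2I)^{p/2-1}$. Then for every $Y$,*
$$F_\epsilon(Y)\le F_\epsilon(X)+\tfrac p2\big(\langle WY,Y\rangle-\langle WX,X\rangle\big),$$
*and $\nabla F_\epsilon(X)=pWX$.*

*Proof.* Let $(x_i,u_i)$ and $(y_j,v_j)$ be complete orthonormal systems of eigenpairs of $XX^T+\epsilon^2I$ and $YY^T+\epsilon^2I$. By concavity,
$$y_j^{p/2}\le x_i^{p/2}+\tfrac p2x_i^{p/2-1}(y_j-x_i).$$
Multiplying by $\langle u_i,v_j\rangle^2$ and summing over $i,j$ gives the inequality. Its two sides are smooth in $Y$ and agree at $Y=X$, so their gradients agree there. $\square$

## 3. Convergence and stability of IRLS-M.

### 3.1. Convergence of IRLS-M algorithm.

The following is Theorem 3.1 of [6]. We pass to the limit directly in the majorization, as is customary for majorization–minimization methods [17]. No auxiliary functional and no estimate of $X^{k+1}-X^k$ is needed.

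**Theorem 3.1.** *The sequence $\{X^k\}$ is bounded, and its limit points lie in $\mathcal C$. If $\tau>0$, every limit point is a stationary point of $F_\tau$ over $\mathcal C$. If $\tau=0$, some limit point has rank at most $r$.*

*Proof.* If the algorithm stops at step $k$, then $\sigma_{r+1}(X^k)=0$ and we are done. Otherwise let $f_k=F_{\epsilon_k}(X^k)$. Lemma 2.2 and the minimality of $X^{k+1}$ give, for $k\ge1$ and every $Y\in\mathcal C$,
$$f_{k+1}\le F_{\epsilon_k}(X^{k+1})\le f_k+\tfrac p2\big(\langle W^kY,Y\rangle-\langle W^kX^k,X^k\rangle\big). \tag{2}$$
The choice $Y=X^k$ shows that $f_k$ is nonincreasing, hence convergent. By (1), $\|X^k\|_p^p\le f_1$, so $\{X^k\}$ is bounded. Its limit points lie in the closed set $\mathcal C$.

Suppose $\tau>0$ and $X^{k_j}\to\overline X$. Then $W^{k_j}\to\overline W=(\overline X\,\overline X^T+\tau^2I)^{p/2-1}$. Since $f_{k+1}-f_k\to0$, inequality (2) shows that $\overline X$ minimizes $\langle\overline WY,Y\rangle$ over $Y\in\mathcal C$. Differentiating along the segment from $\overline X$ to $Y$ gives $\langle\overline W\,\overline X,Y-\overline X\rangle\ge0$. By Lemma 2.2, this is stationarity.

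Suppose $\tau=0$. Then $\epsilon_k<\epsilon_{k-1}$ for infinitely many $k$. Along these indices $\sigma_{r+1}(X^k)=\epsilon_k/\gamma\to0$, so any limit point of this subsequence has rank at most $r$. $\square$

### 3.2. Stability of IRLS-M algorithm.

We state the three stability theorems first, numbered as in [6]. Each applies in particular to $X=M$. The first covers the easy case $\tau=0$.

**Theorem 3.2.** *Let $2r\le n_1$, $\delta_{2r}<1$ and $\tau=0$. Let $\overline X$ be a limit point of rank at most $r$, as provided by Theorem 3.1. Then for every $X\in\mathcal C$,*
$$\|\overline X-X\|_F\le\frac{2\eta}{\sqrt{1-\delta_{2r}}}+\Big(1+\frac{\|\mathcal A\|}{\sqrt{1-\delta_{2r}}}\Big)\|X-X_{[r]}\|_F,$$
*where $\|\mathcal A\|$ is the operator norm from $\|\cdot\|_F$ to $\|\cdot\|_2$.*

For the main theorem, fix an integer $s\ge1$ with $r+s\le n_1$ and $\delta:=\delta_{r+s}<1$. Put
$$\kappa=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \rho=\kappa^p\Big(\frac rs\Big)^{1-p/2}. \tag{3}$$
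When $\rho<1$, put also
$$K=\frac{1+\rho}{1-\rho},\qquad D=\frac{2^{1+p}\,r^{1-p/2}}{(1-\rho)(1-\delta)^{p/2}}.$$

**Theorem 3.3.** *Let $0<p\le1$, $\rho<1$ and $\tau>0$. Let $\overline X$ be a limit point of $\{X^k\}$ that minimizes $F_\tau$ over $\mathcal C$. Then for every integer $t$ with $0\le t<r+1-Kn_1\gamma^p$ and every $X\in\mathcal C$,*
$$\|\overline X-X\|_p^p\le\frac{D}{1-\alpha}\,\eta^p+\frac{2K+\alpha}{1-\alpha}\,\|X-X_{[t]}\|_p^p,\qquad \alpha:=\frac{Kn_1\gamma^p}{r+1-t}<1. \tag{4}$$

**Remark 1.** This contains Theorem 3.3 of [6]. That theorem makes the same assumption on $\overline X$. It takes $\theta>1$ and $s=\lceil2r\theta^{2/(2-p)}\rceil$, and its M-RIP condition, in the form in which it enters the proof, is
$$\rho_0:=\frac1\theta\Big(\frac{1+\delta_s}{1-\delta_{2r+s}}\Big)^{p/2}<1,\qquad \delta_{2r+s}<1.$$
Its range of $t$ is $t<r+1-C_0$. Collecting the coefficients of $\tau^p$ in that proof, and using $\tau\le\gamma\sigma_{r+1}(\overline X)$, gives
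$$C_0=n_1\gamma^p\Big(\frac{n_1}s\Big)^{1-p/2}\,\frac{\theta\rho_0+1/c}{1-\rho_0},\qquad c=\Big(\frac2p-1\Big)^{p/2}.$$
Use the same $s$ in (3). Since $\kappa\le(1-\delta_{2r+s})^{-1/2}$ and $(2r/s)^{1-p/2}\le1/\theta$, we have $\rho\le2^{p/2-1}\rho_0<1$. The inequality $u\le2^u$ at $u=2/p-1$ gives $c\le2^{1-p/2}$, so $\rho\le\min\{\rho_0,1/c\}$. Finally, $\theta\rho_0\ge1$ and $s\le n_1$. Hence $Kn_1\gamma^p\le C_0$ for every $\gamma$, and each $t$ allowed in [6] is allowed in (4).

For $p=1$, the minimality assumption holds automatically.

**Theorem 3.4.** *Let $p=1$, $\gamma=1/n_1$ and $\tau>0$. Assume $2r\le n_1$ and $\delta_{2r}<1/\sqrt2$, and put $\rho=\delta_{2r}/\sqrt{1-\delta_{2r}^2}$. Then for every limit point $\overline X$ of $\{X^k\}$, every integer $t$ with $0\le t<r-\frac{2\rho}{1-\rho}$, and every $X\in\mathcal C$,*
$$\|\overline X-X\|_*\le C_1\eta+C_2\|X-X_{[t]}\|_*,$$
*where $C_1,C_2$ are the constants in (4) for $s=r$. They depend only on $\delta_{2r}$, $r$ and $t$.*

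**Remark 2.** Theorem 3.4 of [6] assumes $\delta_{2r}<\sqrt2-1$ and $t<r-\frac{2\beta}{1-\beta}$, where $\beta=\sqrt2\,\delta_{2r}/(1-\delta_{2r})$. Since $\rho\le\beta$, it is a special case.

#### 3.2.1. Proof of Theorem 3.2.

This short argument is the one in [6]. The matrix $\overline X-X_{[r]}$ has rank at most $2r$, and $\|\mathcal A(\overline X-X)\|_2\le2\eta$. Therefore
$$\sqrt{1-\delta_{2r}}\,\|\overline X-X_{[r]}\|_F\le\|\mathcal A(\overline X-X_{[r]})\|_2\le2\eta+\|\mathcal A\|\,\|X-X_{[r]}\|_F.$$
The triangle inequality finishes the proof. $\square$

#### 3.2.2. Proof of Theorem 3.3.

We begin with the concave Mirsky inequality for the function $x^p$. It is due to Mirsky [14] for $p=1$; for $p<1$ see [19, 2, 9].

**Lemma 3.5.** *For $0<p\le1$ and all $X,Y\in\mathbb R^{n_1\times n_2}$,*
$$d(X,Y):=\sum_i|\sigma_i^p(X)-\sigma_i^p(Y)|\le\|X-Y\|_p^p. \tag{5}$$

*Proof.* The function $d$ satisfies the triangle inequality, and we can pass from $Y$ to $X$ by adding the terms of an SVD of $X-Y$ one at a time. So it suffices to prove $d(X,Y)\le c^p$ when $X-Y=c\,uv^T$, with unit vectors $u,v$ and $c>0$.

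Let $I_i$ be the interval with endpoints $\sigma_i(X)$ and $\sigma_i(Y)$. By (W2), applied in both directions, $\max I_{i+1}\le\min I_i$. Thus the intervals have disjoint interiors.

Their total length is at most $c$. To see this, consider
$$\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},$$
whose eigenvalues are $\pm\sigma_i(X)$ and $n_2-n_1$ further zeros. The nonzero eigenvalues of $\widehat X-\widehat Y$ are $\pm c$, so $\widehat X+Q=\widehat Y+P$ with $P,Q$ positive semidefinite of trace $c$. By (W1) and comparison of traces, the ordered spectrum of this common matrix is at $\ell_1$-distance $c$ from that of $\widehat X$, and also from that of $\widehat Y$. Hence $2\sum_i|I_i|\le2c$.

Since $px^{p-1}$ is positive and nonincreasing on $(0,\infty)$, we conclude that
$$d(X,Y)=\int_{\bigcup_i I_i}px^{p-1}\,dx\le\int_0^cpx^{p-1}\,dx=c^p.\qquad\square$$

The second lemma is the only step of the proof that uses the M-RIP.

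**Lemma 3.6.** *With the notation (3), every $H\in\mathbb R^{n_1\times n_2}$ satisfies*
$$\|H_{[r]}\|_p^p\le\rho\,e_r(H)+\frac{r^{1-p/2}}{(1-\delta)^{p/2}}\,\|\mathcal A(H)\|_2^p. \tag{6}$$

*Proof.* Assume $H\ne0$, and take an SVD $H=\sum_{i=1}^{n_1}h_iu_iv_i^T$ with $h_i=\sigma_i(H)$. Define $\Phi x=\mathcal A(\sum_ix_iu_iv_i^T)$ for $x\in\mathbb R^{n_1}$, so that $\Phi h=\mathcal A(H)$. By Definition 1.1, every principal submatrix of $\Phi^T\Phi-I$ of order $r+s$ has spectral norm at most $\delta$.

Define $\lambda\ge0$ by $s\lambda^p=\sum_{i>r}h_i^p$, and let
$$S=\{1,\dots,r\}\cup\{i:h_i>\lambda\},\qquad q=r+s-|S|.$$
Each index $i>r$ in $S$ contributes more than $\lambda^p$ to the sum defining $\lambda$. Hence $\sum_{i\notin S}h_i^p\le q\lambda^p$, with strict inequality if $|S|>r$. In particular $1\le q\le s$, and
$$0\le h_i\le\lambda\quad(i\notin S),\qquad\sum_{i\notin S}h_i\le q\lambda. \tag{7}$$

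Put $w=h_S/\|h_S\|_2$ and $g=\Phi^T\Phi w$. Let $a=\langle g,w\rangle=\|\Phi w\|_2^2$, so that $a\ge1-\delta$. Pairing $g$ with $h$ gives
$$a\|h_S\|_2=\langle\Phi w,\Phi h\rangle-\sum_{i\notin S}g_ih_i\le\sqrt a\,\|\mathcal A(H)\|_2+\sum_{i\notin S}|g_i|h_i. \tag{8}$$

Let $T$ consist of $q$ indices outside $S$ at which $|g_i|$ is largest, and let $\mu=\min_{i\in T}|g_i|$. Such a set exists because $r+s\le n_1$. By (7),
$$\sum_{i\notin S}|g_i|h_i\le\sum_{i\in T}(|g_i|-\mu)h_i+\mu\sum_{i\notin S}h_i\le\lambda\sum_{i\in T}|g_i|\le\lambda\sqrt s\,\|g_T\|_2. \tag{9}$$

The set $S\cup T$ has $r+s$ elements, so $\|(g-w)_{S\cup T}\|_2\le\delta$. Moreover, $(g-w)_T=g_T$ and $\|(g-w)_S\|_2\ge|\langle g-w,w\rangle|=|a-1|$. Therefore
$$\|g_T\|_2^2\le\delta^2-(a-1)^2=\kappa^2a^2-\frac{(a-1+\delta^2)^2}{1-\delta^2}\le\kappa^2a^2. \tag{10}$$

Insert (9) and (10) into (8) and divide by $a$:
$$\|h_S\|_2\le\frac{\|\mathcal A(H)\|_2}{\sqrt{1-\delta}}+\kappa\lambda\sqrt s.$$
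Hölder's inequality gives $\|H_{[r]}\|_p^p\le r^{1-p/2}\|h_S\|_2^p$. Now (6) follows from $(x+y)^p\le x^p+y^p$ and $\lambda^p=e_r(H)/s$. $\square$

*Proof of Theorem 3.3.* Let $X,Y\in\mathcal C$ and $H=Y-X$. Then $\|\mathcal A(H)\|_2\le2\eta$. Since $\|H\|_p^p=\|H_{[r]}\|_p^p+e_r(H)$, inequality (6) rearranges to
$$\|H\|_p^p\le K\big(e_r(H)-\|H_{[r]}\|_p^p\big)+D\eta^p.$$
Apply (5) to $H$ and $-X$, and split the sum after the index $r$:
$$\|Y\|_p^p\ge\big(\|X_{[r]}\|_p^p-\|H_{[r]}\|_p^p\big)+\big(e_r(H)-e_r(X)\big).$$
These two inequalities give
$$\|Y-X\|_p^p\le K\big(\|Y\|_p^p-\|X\|_p^p+2e_r(X)\big)+D\eta^p\qquad(X,Y\in\mathcal C). \tag{11}$$

Take $Y=\overline X$. Minimality and (1) give $\|\overline X\|_p^p-\|X\|_p^p\le n_1\tau^p$. The update rule for $\epsilon_k$ gives $\tau\le\gamma\sigma_{r+1}(\overline X)$ in the limit. Since $t\le r$, we also have $(r+1-t)\sigma_{r+1}^p(\overline X)\le e_t(\overline X)$. Hence
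$$K\big(\|\overline X\|_p^p-\|X\|_p^p\big)\le\alpha\,e_t(\overline X)\le\alpha\big(e_t(X)+\|\overline X-X\|_p^p\big),$$
where the last step uses (5) again. Substituting in (11) and using $e_r(X)\le e_t(X)$, we obtain
$$(1-\alpha)\|\overline X-X\|_p^p\le D\eta^p+(2K+\alpha)\,e_t(X).\qquad\square$$

**Remark 3.** Theorem 3.2 concerns the low rank limit points, which are also the only ones treated by the proof in [6]. We do not claim it for other limit points under the sole assumption $\delta_{2r}<1$. If in addition $\rho<1$, it does extend to every limit point $X'$. Indeed, when $\tau=0$, the convergence of $f_k$ and (1) give $\|X'\|_p=\|\overline X\|_p$. Since $e_r(\overline X)=0$, inequality (11) yields
$$\|X'-\overline X\|_F\le\|X'-\overline X\|_p\le D^{1/p}\eta.$$

#### 3.2.3. Proof of Theorem 3.4.

For $p=1$, the value $F_\tau(X)$ is the nuclear norm of the block matrix $(X\ \ \tau I)$, so $F_\tau$ is convex. Every limit point is stationary by Theorem 3.1, and therefore minimizes $F_\tau$ over $\mathcal C$. Apply Theorem 3.3 with $s=r$. The condition $\rho<1$ is then $\delta_{2r}<1/\sqrt2$. Since $n_1\gamma=1$, the range of $t$ is
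$$t<r+1-K=r-\frac{2\rho}{1-\rho}.\qquad\square$$

## 4. Conclusions.

The stability of IRLS-M for all $0<p\le1$ follows from interlacing under rank one perturbations and from the M-RIP on a single index set. The argument gives both main theorems of Cai and Li at once, under weaker hypotheses and with explicit constants. For $p<1$ and $\tau>0$, as in [6], the limit point is assumed to be a global minimizer of the smoothed objective. We have not addressed when the iteration reaches such a point.
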